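\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Work}{\mathrm{Work}}
\newcommand{\age}{\mathrm{age}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alg}{\textsc{Ledger}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning to Defer in Congested Systems\\ without Statistical Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AI labels a stream of jobs, a small team of humans corrects some of the labels, and the reviewed jobs are the only training data. Known regret guarantees for this queueing system assume a stationary, correctly specified model of job costs. We show that no such model is needed.

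We let an adaptive adversary choose the costs, the review workloads and the reviewer capacity, subject to boundedness and a capacity floor. The benchmark is the best triage rule in an arbitrary finite class $\Pi$. Each rule sorts jobs into $M$ first-come-first-served lanes, runs on its own queue, may build a backlog of any size, and is paired with a clairvoyant scheduler. Over $T$ periods our algorithm has regret $\tilde O(T^{2/3}(\ln|\Pi|+M)^{1/3})$. For $M=O(\ln|\Pi|)$ this is optimal up to logarithms, even when costs are independent. In contrast, sublinear regret is impossible under adversarial resource constraints when requests cannot wait. The proof turns the interchange argument for the $c\mu$ rule into an approachability strategy.

The guarantee holds at all times and extends to harm that accrues while a job waits. It yields the optimal dependence on horizon and drift when cost distributions change, measured against the true optimal policy. This answers a question of Lykouris and Weng.
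\end{abstract}

\section{Introduction}\label{sec:intro}
A platform that moderates content lets a model decide at once which posts stay up, and has people recheck a small share of those decisions. Lykouris and Weng \cite{LW} formulated this pipeline as a learning problem. Reviews are scarce, so jobs queue for them. Reviews are also the only source of ground truth, so the queue determines what the AI can learn.

Their guarantees assume that costs come from fixed distributions, indexed by a few types or described by a linear model. Moderation fits this assumption poorly. Violation trends shift \cite{Ava}, and the people who post harmful content react to the platform. Their benchmark is also limited. It is a fluid program in which a job must be reviewed within a window around its arrival, and the regret bound becomes vacuous as the window approaches the horizon. They leave open how to handle changing cost distributions, how to handle arrivals that respond to the platform, and which benchmark suits a non-stationary queue.

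Online learning has a standard way to do without a statistical model: compete with the best rule in a class on an arbitrary sequence. There are two reasons to expect this to fail here. Review capacity is a resource, and under adversarial resource constraints no algorithm has sublinear regret against the best feasible rule \cite{MTY,ISSS}. Also, each rule builds its own backlog, so the comparison is between systems with unbounded memory, where sublinear regret is again impossible in general \cite{ADT}. We ask:
\begin{center}
\emph{Can a congested AI-human pipeline do as well as the best triage rule in hindsight\\ when nothing about its jobs is stationary or correctly modeled?}
\end{center}

\subsection{Modeling and methodological contributions}
The answer is yes. Suppose that any $D$ consecutive periods have enough capacity for one review, and that workloads lie within a constant factor of each other. Our algorithm, \alg, has regret
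\[
\tilde O\Big(T^{2/3}(\ln|\Pi|+M)^{1/3}+\sqrt{DT(\ln|\Pi|+M)}\Big)
\]
with high probability (Theorem~\ref{thm:main}). Here a rule in $\Pi$ labels each job and may send it to one of $M$ lanes. The benchmark divides the reviewers among the lanes with full knowledge of all costs and of the future. Both terms are necessary when $M=O(\ln|\Pi|)$ (Theorem~\ref{thm:lower}). The exponent $2/3$ is the worst-case exponent of \cite{LW}, so removing the statistical model and strengthening the benchmark leave it unchanged.

\paragraph{Exchanging reviews.}
The learner cannot move to the state of a competing rule, because the two backlogs may differ in $\Omega(T)$ jobs. Instead it keeps, for each competitor, a \emph{ledger} of jobs that the competitor defers and that the learner has not yet accounted for. Reviewing a job on the ledger cancels that entry. Reviewing any other job is exchanged for an equal workload from the ledger. If the exchanges are fair in workload, the ledger drains as fast as the competitor's queue. If they are also fair in value, the learner has no regret. When costs are known, the $c\mu$ rule makes the exchanges fair for all competitors at once. The minimax theorem then gives a randomized choice that makes them fair on weighted average, without knowledge of any cost or workload (Lemma~\ref{lem:exchange}).

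\paragraph{Monitoring all ledgers with one sample.}
To adjust the weights, the learner must estimate what it has written off from every ledger, and different ledgers may be disjoint. It occasionally reviews a job drawn with probability inversely proportional to its age. A deterministic inequality in the spirit of Little's law (Lemma~\ref{lem:age}) shows that this one distribution has small cumulative variance for every ledger. This is why the regret depends on $\ln|\Pi|$ and not on $|\Pi|$.

\paragraph{Responsiveness, drift and priority scores.}
If the harm of a misclassified job decays by a factor $\alpha$ per period, the bound holds with $T$ replaced by roughly $1/(1-\alpha)$, and the best rule may change over time (Remark~\ref{rem:views}). If the cost distributions of $K$ types drift by a total of $V$, the regret against the optimal informed policy is $\tilde O(K^{1/3}T^{2/3}+(KV)^{1/4}T^{3/4})$, which is tight in $V$ and $T$ (Corollary~\ref{cor:drift}). Finally, rules that rank jobs by arbitrary real scores cannot be learned if labels must be issued at once. They can be learned if the classifier is fixed or labels may be postponed by $o(T)$ periods (Theorem~\ref{thm:scores}).

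\paragraph{Scope.}
The running time is polynomial in $T$ and $|\Pi|$ but exponential in $M$. When the adversary reacts to the learner, the rules are evaluated on the job sequence that actually occurred. We do not recover the $\tilde O(\sqrt T)$ rate that \cite{LW} obtain for stationary costs under a margin condition.

\subsection{Related work}
\paragraph{Learning to defer with limited capacity.}
Learning to defer was introduced in \cite{MPZ}. The closest work to ours is \cite{LW}, whose service model and objective we adopt and whose $T^{2/3}$ lower bound we extend. Saketos et al.\ \cite{Sak} compete with the optimal queue-aware deferral policy for a fixed AI, with i.i.d.\ queries, finitely many confidence levels and a bounded buffer. Montanari, Scarsini and Perchet \cite{MSP} learn automation levels and service rates for i.i.d.\ typed tasks. Gangrade et al.\ \cite{GKCS} allow adversarial labels, but every abstention is answered immediately. We know of no earlier guarantee for the congested problem with adversarial costs or a misspecified class.

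\paragraph{Learning with resource constraints.}
The impossibility results of \cite{MTY,ISSS} are usually avoided by weakening the goal. One can accept a competitive ratio \cite{ISSS}, compete only with rules that are feasible in every short window \cite{Lia}, or compete with rules that follow a given spending plan \cite{Str}. In a knapsack problem, capacity can be saved and requests expire. In a review queue, requests can be saved and capacity expires. Our result shows that the second situation needs none of these relaxations.

\paragraph{Learning in queueing systems.}
Adversarial models in this literature concern service rates or job features, and the objective is queue length \cite{HGH,LK,BKL}. Genalti, Azize and Perchet \cite{GAP} learn stochastic packet values under deadlines and bound regret relative to a constant fraction of the optimum. Walton and Xu \cite{WX} interpret \textsc{MaxWeight} as an approachability strategy.

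\paragraph{Techniques we build on.}
The interchange argument is the classical one for the $c\mu$ rule \cite{BVW}. Editing a competitor's buffer to keep it comparable with the algorithm's is a proof device from packet scheduling \cite{LSS}. The minimax step is Blackwell's \cite{Bla}, in the weighted form of \cite{ABH,LNPR}; for equal workloads it resembles the fixed point of \cite{BM}. Our weights follow the Prod update \cite{CMS,GSE}. The classification step combines specialists \cite{FSSW}, label-efficient prediction \cite{CLS} and interleaved copies for delayed feedback \cite{WO}. What is new is the reduction from competing queues to ledgers, and the estimation of all ledgers from one age-weighted sample.

\section{Model}\label{sec:model}
There are $T\ge2$ periods. At the start of period $t$, job $t$ arrives with a cost $C_t\in[-1,1]$ and a workload $p_t\in[1,P]$, and the reviewers have capacity $N(t)\in[0,1]$. The learner sees none of these numbers. A period without an arrival is represented by a job of cost zero. The label $+1$ rejects a job and $-1$ accepts it. Giving job $j$ the label $y$ has loss $\ell_j(y)=|C_j|\,\one\{yC_j<0\}$. The learner makes two decisions in period $t$.
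\begin{itemize}
\item \emph{Classification.} It gives job $t$ a label $Y_t$.
\item \emph{Scheduling.} It picks an unreviewed job $j\le t$. Given the past, the review completes in this period with probability $N(t)/p_j$. A completed review reveals $C_j$ and $p_j$ and corrects the label.
\end{itemize}
The model of \cite{LW} also has an admission decision. Under their main objective, a job that is admitted but never reviewed costs the same as one that is not admitted. We therefore let the learner admit every job.

The learner is given a finite class $\Pi$ of \emph{rules}. When job $t$ arrives, each $\pi\in\Pi$ announces a label $y_t^\pi$ and either assigns the job to one of $M$ lanes or declines to admit it. A rule may use features of the job and any internal state.

An adversary chooses $C_t$, $p_t$, $N(t)$ and the announcements at the start of period $t$, with knowledge of all earlier periods. Write $N(s,t]=\sum_{s<u\le t}N(u)$. We assume only that, for known $P$ and a known integer $D$,
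\begin{equation}\label{eq:floor}
N(s,s+D]\ge P\qquad\text{for all }0\le s\le T-D .
\end{equation}
Some floor is needed, since nothing can be learned without reviews. The service model of \cite{LW}, with type-dependent rates $\mu_k$, is the special case with workloads $\mu_{\max}/\mu_k$ and capacity rescaled by $\mu_{\max}$. There $D$ is the reciprocal of the smallest completion probability, rounded up.

\subsection{Objective}
Fix $\alpha\in(0,1]$. Let $\Rev(t)$ be the set of jobs reviewed by the end of period $t$. The loss at time $t$ is
\[
\cL(t)=\sum_{j\in[t]\setminus\Rev(t)}\alpha^{t-j}\ell_j(Y_j).
\]
The objective of \cite{LW} is $\cL(T)$ with $\alpha=1$. Define the \emph{memory} $n=\min\{T,\lceil\ln T/(1-\alpha)\rceil\}$, with $n=T$ if $\alpha=1$. The jobs $j\le t-n$ contribute at most $1$ to $\cL(t)$.

\subsection{Benchmark}
Call $S\subseteq[t]$ \emph{admissible for $\pi$} if $\pi$ admits all its jobs and $S$ meets each lane of $\pi$ in an initial segment, in order of arrival. Write $p(S)=\sum_{j\in S}p_j$. The \emph{overflow} of $S$ is
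\[
O_t(S)=\max_{(t-n)^+\le s\le t}\big(p(S\cap(s,t])-N(s,t]\big)\ \ge0 .
\]
For $\alpha=1$ this is Lindley's formula for the work left at time $t$ in a fluid queue fed by $S$. The benchmark and the regret are
\[
\OPT(t)=\min_{\pi\in\Pi}\ \min_{S\text{ admissible for }\pi}\Big\{\sum_{j\in[t]\setminus S}\alpha^{t-j}\ell_j(y_j^\pi)+O_t(S)\Big\},\qquad \Reg(t)=\cL(t)-\OPT(t).
\]
Up to sampling noise, no actual run of a rule beats this benchmark. To see this, let $\Work(s,t]$ be the total workload of the reviews that a system completes in $(s,t]$.

\begin{lemma}\label{lem:service}
Let $t-s\le n$ and $z>0$. Under any scheduler, $\Pr\{\Work(s,t]>N(s,t]+P\sqrt{nz}\}\le e^{-z}$. If the scheduler never idles, then also $\Pr\{\Work(s,t]<N(s,t]-P\sqrt{nz}\}\le e^{-z}$.
\end{lemma}
\begin{proof}
The workload completed in period $u$ lies in $[0,P]$. Its conditional mean is $N(u)$, or $0$ if the scheduler idles. Apply the Azuma--Hoeffding inequality.
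\end{proof}

Run a rule $\pi$ on its own queue, with any scheduler that is first-come-first-served within lanes. The scheduler may know the entire job sequence, but not its own future service outcomes. Reviewed jobs that arrived after $s$ were reviewed after $s$. So, with probability $1-\delta$, the loss $\cL^\pi$ of this run satisfies
\begin{equation}\label{eq:actual}
\OPT(t)\le\cL^\pi(t)+P\sqrt{n\ln(T^2/\delta)}\qquad\text{for all }t.
\end{equation}

\paragraph{Notation.} The symbols $\lesssim$ and $\tilde O$ hide constants, powers of $P$ and powers of $\ln(T/\delta)$, where $\delta\in(0,1/2]$ is the failure probability. We write $\one_j$ for the unit vector of job $j$.

\section{Learning by Exchanging Reviews}\label{sec:main}

\subsection{Why a short queue is insufficient}
Take $\alpha=P=1$. Let the first $T/2$ jobs have independent uniform costs in $\{-1,1\}$ and arrive while $N(t)=1/2$. Let the other jobs have cost zero and arrive while $N(t)=1$. A single lane that admits everything gives $\OPT(T)=0$. Now consider an algorithm that decides admission on arrival and never holds more than $q$ jobs. In expectation it reviews at most $T/4+q$ of the early jobs, so its expected loss is at least $T/8-q/2$. The algorithms of \cite{LW} have $q=O(\sqrt T)$ on this instance.

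The learner must therefore carry backlogs of linear size. This rules out the usual approach to stateful competitors, which follows one of them for a while and pays for the difference in state at each switch.

\subsection{Plans, ledgers and exchanges}
We first replace rules by competitors that commit on arrival. A \emph{plan} $g$ has a deadline $b_g\in[T]$ and a window $I_g=(b_g-n,b_g]\cap[T]$. When a job $j\in I_g$ arrives, the plan either \emph{defers} it or \emph{votes} for a label $y_j^g$. Let $S_g$ be the set of deferred jobs and put $\omega_g(j)=\alpha^{b_g-j}$. The cost of the plan is
\[
\mathrm{cost}(g)=\sum_{j\in I_g\setminus S_g}\omega_g(j)\ell_j(y_j^g)+O_{b_g}(S_g).
\]
\alg\ takes any finite set $\cG$ of plans and uses the parameters
\begin{gather*}
\Gamma=\ln\frac{20T^2|\cG|}{\delta},\qquad \bar D=3D\Big\lceil\ln\frac{20T}{\delta}\Big\rceil,\qquad H=1+\ln n,\\
\varepsilon=\min\Big\{\Big(\frac\Gamma n\Big)^{1/3},\frac1{\bar D}\Big\},\qquad R=H\sqrt{\frac{Pn\Gamma}{\varepsilon}},\qquad \eta=\frac\Gamma R,\qquad \Lambda=\frac{\varepsilon}{2\eta PH}.
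\end{gather*}
Here $\varepsilon$ is the exploration rate, $\eta$ is the learning rate, and $R$ is the scale of the regret. If $R\ge n/2$, any algorithm has $\cL(t)\le n+1\le4R$, so we assume $R<n/2$. Then $\varepsilon n>4H^2P\Gamma$, and the definitions give
\begin{equation}\label{eq:params}
\frac{\eta PH^2n}{\varepsilon}=\frac\Gamma\eta=R,\qquad \eta\le\frac\eta\varepsilon\le\frac12,\qquad \max\big\{3,\ \bar D,\ \Gamma,\ P,\ \varepsilon n,\ \sqrt{n\Gamma}\big\}\le R .
\end{equation}

\paragraph{Rounds.} Round $k$ starts in period $t_k$, just after job $t_k$ is labeled, with $t_1=1$. The algorithm selects between one and three jobs from the set $U$ of unreviewed jobs, which contains job $t_k$. It works on them one after another, and round $k+1$ starts in the period after the last of them completes. The algorithm thus never idles. During the selection, $\age(j)=t_k-j+1$. \emph{Batch $k$} consists of the jobs in $(t_{k-1},t_k]$, where $t_0=0$. They are all unreviewed when round $k$ starts.

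\paragraph{Ledgers.} The ledger of plan $g$ is a vector $x_g$ indexed by jobs, with mass $B_g=\sum_jx_g(j)$. Entries start at $0$. When $g$ defers job $j$, the entry $x_g(j)$ becomes $1$, and afterwards it only decreases. When the learner selects job $J$, it removes the entry of $J$ and writes off a fraction $\theta$ of every other entry. The vector removed, minus the job selected, is the \emph{exchange} $e_g^{J,\theta}$:
\[
e_g^{J,\theta}(J)=x_g(J)-1,\qquad e_g^{J,\theta}(j)=\theta x_g(j)\quad(j\ne J).
\]
The value of reviewing job $j$ is $v_j=\ell_j(Y_j)$. We test each exchange against three vectors:
\[
f_{g,1}(j)=\omega_g(j)v_j,\qquad f_{g,2}(j)=p_j/P,\qquad f_{g,3}(j)=-p_j/P .
\]
If all three inner products are nonpositive, the learner has gained at least the value that it removed from the ledger, and has spent exactly the same workload. The next lemma achieves this on weighted average, whatever the hidden values and workloads are.

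\begin{lemma}\label{lem:exchange}
Let $\mathcal A$ be a set of plans whose ledgers are supported on $U$ and have $B_g\ge P$. For any weights $W_{g,i}\ge0$, there are a distribution $q$ on $U$ and rates $\theta_{g,J}\in[0,P/B_g]$ such that
\begin{equation}\label{eq:blackwell}
\sum_{J\in U}q_J\sum_{g\in\mathcal A}\sum_{i=1}^3W_{g,i}\,\ip{e_g^{J,\theta_{g,J}}}{f_{g,i}}\le0\qquad\text{for all }v\in[0,1]^U,\ p\in[1,P]^U .
\end{equation}
They can be found by a linear program of size polynomial in $|U|$ and $|\mathcal A|$.
\end{lemma}
\begin{proof}
Substitute $z_{g,J}=q_J\theta_{g,J}\in[0,q_JP/B_g]$. The left side of \eqref{eq:blackwell} is then bilinear in $(q,z)$ and $(v,p)$, and both range over polytopes. Finding the best $(q,z)$ is a linear program. By the minimax theorem, it suffices to give a response to each fixed $(v,p)$.

Put all of $q$ on a job $J$ that maximizes $\alpha^{-j}v_j/p_j$. This job maximizes $f_{g,1}(j)/p_j$ for every $g$. If $x_g(J)=1$, take $\theta_{g,J}=0$. Otherwise take
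\[
\theta_{g,J}=\frac{(1-x_g(J))\,p_J}{\sum_{j\ne J}x_g(j)p_j}\le P\,\frac{1-x_g(J)}{B_g-x_g(J)}\le\frac P{B_g},
\]
where the last step uses $B_g\ge1$. In both cases the exchange $e$ has $\ip ep=0$. Its coordinates other than $J$ are nonnegative, so $\ip e{f_{g,1}}\le(f_{g,1}(J)/p_J)\ip ep=0$.
\end{proof}

\subsection{Algorithm, theorems and loss decomposition}
\noindent\textbf{Algorithm \alg.} Each plan has two voting weights $w_{g,0},w_{g,1}$ and three exchange weights $W_{g,1},W_{g,2},W_{g,3}$. All start at $1$.

\medskip\noindent\emph{Classification.} Let job $j$ be in batch $k$ and let $c=k\bmod2$. Among the plans that vote on $j$, draw $g$ with probability proportional to $w_{g,c}\,\omega_g(j)$, and set $Y_j=y_j^g$. If no plan votes, use any label. Let $\bar\ell_j$ be the mean of $\ell_j(Y_j)$ over this draw. Define $h_g(j)=\omega_g(j)(\bar\ell_j-\ell_j(y_j^g))$ if $g$ votes on $j$, and $h_g(j)=0$ otherwise.

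\medskip\noindent\emph{Scheduling in round $k$.}
\begin{enumerate}
\item \emph{Purge.} For each plan with $t_k\in I_g$, repeat the following while $B_g\ge P$ and some job has $x_g(j)\age(j)>\Lambda B_g$: set one such entry to zero. Call $g$ \emph{active} if $t_k\in I_g$ and $B_g\ge P$ afterwards.
\item \emph{Select.} Apply Lemma~\ref{lem:exchange} to the active plans and draw $J_k\sim q$. For active $g$, let $e_g$ be the exchange with job $J_k$ and rate $\theta_{g,J_k}$. For the other plans use rate $0$.
\item \emph{Explore.} Draw at most one \emph{probe} $Z_k$, equal to each $j\in U$ of age at most $n$ with probability $\nu(j)=\varepsilon/(H\age(j))$. Independently, draw at most one \emph{audit} $A_k$, equal to each of the first $\bar D$ jobs of batch $k$ with probability $\varepsilon$.
\item \emph{Review.} Subtract $e_g+\one_{J_k}$ from each ledger $x_g$, then set its entries at $Z_k$ and $A_k$ to zero. Review the distinct jobs among $J_k,Z_k,A_k$.
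\item \emph{Update.} If there is an audit, multiply each $w_{g,k\bmod2}$ by $1+\eta h_g(A_k)/\varepsilon$. For active $g$ and each $i$, multiply $W_{g,i}$ by $1+\eta\hat r_{g,i}$, where
\[
\hat r_{g,i}=e_g(J_k)f_{g,i}(J_k)+\sum_{j\ne J_k:\ x_g(j)>0}\one\{Z_k=j\}\,\frac{e_g(j)f_{g,i}(j)}{\nu(j)} .
\]
In this sum $x_g$ is the ledger at the end of Step~1.
\end{enumerate}
Step~5 uses only jobs that were just reviewed. Every job on an active ledger has age at most $n$, so $\hat r_{g,i}$ is an unbiased estimate of $\ip{e_g}{f_{g,i}}$.

Our main result is the following.

\begin{theorem}\label{thm:main}
Against any adaptive adversary that satisfies \eqref{eq:floor}, with probability at least $1-\delta$, \alg\ has
\[
\cL(b_g)\le\mathrm{cost}(g)+40PR\qquad\text{for every }g\in\cG .
\]
For any class $\Pi$ of rules with $M$ lanes, there is a set of $|\Pi|\,T(n+1)^M$ plans for which this gives
\[
\max_{t\le T}\Reg(t)\lesssim n^{2/3}(\ln|\Pi|+M)^{1/3}+\sqrt{Dn(\ln|\Pi|+M)} .
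\]
\end{theorem}

The next theorem (proof in Appendix~\ref{app:lower}) shows that the dependence on the horizon, the class and the capacity floor is optimal up to logarithms.

\begin{theorem}\label{thm:lower}
Let $\alpha=P=M=1$ and $D\ge2$, and let $T$ be a multiple of $2m$. There are a class of $2^m$ rules and a distribution over oblivious instances on which every algorithm has
\[
\E[\Reg(T)]\ge\frac1{80}\max\Big\{m^{1/3}T^{2/3},\ \min\big\{T,\sqrt{DTm}\big\}\Big\}-\frac12 .
\]
\end{theorem}

\begin{remark}\label{rem:views}
The sum $\sum_t\cL(t)$ is the total harm if a misclassified job of cost $C$ does harm $|C|\alpha^a$ in the $a$-th period after its arrival, until it is reviewed. This is a simple model of decaying views; see \cite{GLSW} for richer ones. Summing Theorem~\ref{thm:main} over $t$ shows that, for fixed $\Pi$, $M$ and $D$, the excess harm per job is $\tilde O((1-\alpha)^{-2/3})$. An unreviewed job can do harm $(1-\alpha)^{-1}$. So \alg\ also competes on how soon it corrects errors, and it does so against a rule and schedule chosen separately for each $t$.
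\end{remark}

To prove Theorem~\ref{thm:main}, fix a plan $g$ and write $u_j=\omega_g(j)v_j\in[0,1]$ for $j\le b_g$. Jobs before the window contribute at most $1$ to $\sum_{j\le b_g}u_j$. Therefore
\begin{equation}\label{eq:decomp}
\cL(b_g)-\mathrm{cost}(g)\le1+\underbrace{\sum_{j\in I_g\setminus S_g}\omega_g(j)\big(\ell_j(Y_j)-\ell_j(y_j^g)\big)}_{\text{classification regret}}+\underbrace{\sum_{j\in S_g}u_j-\sum_{j\in\Rev(b_g)}u_j-O_{b_g}(S_g)}_{\text{scheduling regret}} .
\end{equation}
The scheduling regret values the plan's deferred jobs at the \emph{learner's} labels. This lets us bound the two terms separately. Both bounds use the following event.

\begin{lemma}\label{lem:timing}
With probability at least $1-3\delta/20$, the event $\mathcal E$ holds on which:
\begin{enumerate}
\item[(a)] every round occupies at most $\bar D$ periods;
\item[(b)] $\Work(s,b_g]\ge N(s,b_g]-PR$ for every $g$ and every $(b_g-n)^+\le s\le b_g$;
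\item[(c)] for every $g$, the rounds that start in $I_g$ draw at most $6R$ probes and audits in total.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\lambda=\lceil\ln(20T/\delta)\rceil$. During the review of job $j$, the indicator that it is unfinished, multiplied by $\exp(\sum_uN(u)/p_j)$, is a supermartingale, because $(1-a)e^a\le1$. By \eqref{eq:floor} the exponent is at least $\lambda$ after $D\lambda$ periods. So the review is then unfinished with probability at most $e^{-\lambda}$. There are at most $T$ reviews, and at most three per round.

(b) Apply Lemma~\ref{lem:service} with $z=\Gamma$ to at most $n|\cG|$ intervals.

(c) At most $n$ rounds start in $I_g$, and each has a probe with probability at most $\varepsilon$. All their batches but the first lie in $I_g$, so the audit probabilities sum to at most $\varepsilon(n+\bar D)\le\varepsilon n+1$. A Bernoulli variable $\xi$ of mean $a$ has $\E e^\xi\le e^{2a}$. Hence, except with probability $e^{-\Gamma}$, the count is at most $2(2\varepsilon n+1)+\Gamma\le6R$.

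After a union bound, each part fails with probability at most $\delta/20$.
\end{proof}

\begin{lemma}\label{lem:class}
On $\mathcal E$, outside an event of probability $5|\cG|e^{-\Gamma}$, the classification regret of every plan is at most $8R$.
\end{lemma}

\begin{lemma}\label{lem:sched}
On $\mathcal E$, outside an event of probability $6|\cG|e^{-\Gamma}$, the scheduling regret of every plan is at most $30PR$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemmas~\ref{lem:timing}--\ref{lem:sched} to \eqref{eq:decomp}. The total is at most $1+8R+30PR\le40PR$, and the failure probability is at most $14\delta/20$.

For the second claim, create a plan for each rule $\pi$, deadline $t$ and counts $(k_1,\dots,k_M)\in\{0,\dots,n\}^M$. Within its window, the plan defers the first $k_m$ jobs that $\pi$ sends to lane $m$, and votes for $\pi$'s label on all other jobs. For every $t$ and every admissible $S\subseteq[t]$, one of these plans defers exactly the jobs of $S$ in its window. So some plan with deadline $t$ costs at most $\OPT(t)$. Finally, $\Gamma\lesssim\ln|\Pi|+M$ and $R=H\sqrt P\max\{n^{2/3}\Gamma^{1/3},\sqrt{\bar Dn\Gamma}\}$.
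\end{proof}

\subsection{Bounding the classification regret (Lemma~\ref{lem:class})}
Both sets of weights are analyzed with a high-probability form of the Prod bound. We use Ville's inequality: a nonnegative supermartingale that starts at $a$ ever exceeds $z$ with probability at most $a/z$.

\begin{lemma}\label{lem:prod}
Let $(\cF_k)$ be a filtration. For $i\in[m]$, let $X_{i,k}\in[-\frac12,\frac12]$ be $\cF_{k+1}$-measurable and put $Q_{i,k}=\prod_{l\le k}(1+X_{i,l})$. Suppose that $\sum_iQ_{i,k}$ is a supermartingale for some filtration. Then, with probability at least $1-2me^{-\Gamma}$, for all $i$ and $k$,
\[
\sum_{l\le k}\E[X_{i,l}\mid\cF_l]\le2\sum_{l\le k}\E[X_{i,l}^2\mid\cF_l]+2\Gamma .
\]
\end{lemma}
\begin{proof}
By Ville's inequality for the sum, all $Q_{i,k}\le e^\Gamma$ except with probability $me^{-\Gamma}$. For $|x|\le\frac12$ we have $1/(1+x)\le1-x+2x^2$. Hence $Q_{i,k}^{-1}\exp(\sum_{l\le k}\E[X_{i,l}-2X_{i,l}^2\mid\cF_l])$ is a supermartingale that starts at $1$. These $m$ processes all stay at most $e^\Gamma$ except with probability $me^{-\Gamma}$. Multiply the two bounds and take logarithms.
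\end{proof}

From now on, $\cF_k$ records everything up to the end of Step~2 of round $k$, including the hidden costs and workloads of the jobs that have arrived. Increments are zero for rounds that never start. For a round cut off by the horizon, they are defined by the formulas of Step~5.

\begin{proof}[Proof of Lemma~\ref{lem:class}]
Fix a parity $c$. Let $X_{g,k}=\eta h_g(A_k)/\varepsilon$ if $k\equiv c$ and round $k$ has an audit, and $X_{g,k}=0$ otherwise. By \eqref{eq:params}, $|X_{g,k}|\le\frac12$. For $k\equiv c$, round $k-2$ ends before batch $k$ begins. So the weights $w_{g,c}$ do not change between the labeling of batch $k$ and the update of round $k$. The definition of $\bar\ell_j$ gives $\sum_gw_{g,c}h_g(j)=0$ for every $j$ in that batch. Thus $\sum_gw_{g,c}$ is constant, and Lemma~\ref{lem:prod} applies.

On $\mathcal E$, every batch has at most $\bar D$ jobs. Then, for $k\equiv c$,
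\[
\E[X_{g,k}\mid\cF_k]=\eta\sum_{j\in\text{batch }k}h_g(j),\qquad \E[X_{g,k}^2\mid\cF_k]\le\frac{\eta^2}\varepsilon\,|I_g\cap\text{batch }k| .
\]
Adding the two parities, the sum of $h_g(j)$ over the batches of all rounds that start is at most $2\eta n/\varepsilon+4\Gamma/\eta\le6R$. At most $\bar D\le R$ jobs arrive after the last round starts, so $\sum_jh_g(j)\le7R$.

The classification regret exceeds this sum by $\sum_{j\in I_g\setminus S_g}\omega_g(j)(\ell_j(Y_j)-\bar\ell_j)$. The terms are martingale differences, because $C_j$ and the votes are fixed before $Y_j$ is drawn. Each has a range of length at most $1$. By Azuma--Hoeffding, their sum is at most $\sqrt{n\Gamma}\le R$ except with probability $e^{-\Gamma}$.
\end{proof}

\subsection{Bounding the scheduling regret (Lemma~\ref{lem:sched})}
The estimate $\hat r_{g,i}$ has large variance when the ledger is small and its jobs are old. This can happen in a given round. The next lemma shows that it cannot happen often, for any ledger and any order of removal.

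\begin{lemma}\label{lem:age}
Fix a plan $g$. Consider any collection of removals from its ledger in rounds that start in $I_g$. Suppose removal $l$ subtracts a vector $d_l\ge0$ from a ledger of mass $B_l\ge1$, and let $\age_l$ denote the ages in that round. Then
\[
\sum_l\frac1{B_l}\sum_jd_l(j)\,\age_l(j)\le nH .
\]
\end{lemma}
\begin{proof}
In period $t$, the age of job $j$ is the number of $s$ with $j\le s\le t$. So the left side equals
\[
\sum_{s\in I_g}\ \sum_{l\text{ in a period}\ge s}\frac{\sum_{j\le s}d_l(j)}{B_l}.
\]
Fix $s$ and let $y=\sum_{j\le s}x_g(j)\le n$. Once job $s$ has arrived, $y$ never increases. Removal $l$ lowers $y$ by the numerator above, and $B_l\ge\max\{y,1\}$ for the value of $y$ before that removal. The inner sum is therefore at most $\int_0^n\mathrm dy/\max\{y,1\}=H$.
\end{proof}

It follows that the exchanges are nearly fair for every plan. Write $e_{g,k}$ for the exchange in round $k$.

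\begin{lemma}\label{lem:fair}
With probability at least $1-6|\cG|e^{-\Gamma}$, for all $g$, $i$ and $k$,
\[
\sum_{l\le k:\ g\text{ active in round }l}\ip{e_{g,l}}{f_{g,i}}\le6R .
\]
\end{lemma}
\begin{proof}
Let $X_{g,i,k}=\eta\hat r_{g,i}$ if $g$ is active in round $k$, and $0$ otherwise. For active $g$, its mean given $\cF_k$ is $\eta\ip{e_{g,k}}{f_{g,i}}$. The values and workloads of the jobs in $U$ are fixed before $J_k$ is drawn. So \eqref{eq:blackwell} shows that $\sum_{g,i}W_{g,i}$ is a supermartingale, where we condition on the history just before that draw.

The two terms of $\hat r_{g,i}$ have opposite signs, and the first has magnitude at most $1\le1/(2\eta)$. After the purge, every $j\ne J_k$ on the ledger has
\[
\frac{e_{g,k}(j)}{\nu(j)}\le\frac{P\,x_g(j)}{B_g}\cdot\frac{H\age(j)}\varepsilon\le\frac{PH\Lambda}\varepsilon=\frac1{2\eta}.
\]
Hence $|X_{g,i,k}|\le\frac12$. Since $e_{g,k}(j)\le P/B_g$, we also have
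\[
\E[\hat r_{g,i}^2\mid\cF_k]\le1+\sum_{j\ne J_k:\ x_g(j)>0}\frac{e_{g,k}(j)^2}{\nu(j)}\le1+\frac{PH}\varepsilon\cdot\frac1{B_g}\sum_{j\ne J_k}e_{g,k}(j)\age(j).
\]
The amounts $e_{g,k}(j)$ for $j\ne J_k$ are removed from the ledger in Step~4. By Lemma~\ref{lem:age}, the second moments sum over the active rounds to at most $n+PH^2n/\varepsilon\le2PH^2n/\varepsilon$. Lemma~\ref{lem:prod} now bounds the sum in the statement by $4\eta PH^2n/\varepsilon+2\Gamma/\eta=6R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sched}]
Work on $\mathcal E$ and the event of Lemma~\ref{lem:fair}. Fix $g$, write $b=b_g$, and consider the rounds that start in $I_g$. Let $d_k=e_{g,k}+\one_{J_k}$, and let $x$ be the ledger at the end of period $b$. Each job of $S_g$ enters the ledger with mass one. This mass is purged, or removed as part of some $d_k$, or removed because the job is probed or audited, or left in $x$.

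\emph{Purged mass.} A purged entry has $\age(j)/B_g>\Lambda$, since entries are at most $1$. By Lemma~\ref{lem:age}, the total purged mass is at most $nH/\Lambda=2R$.

\emph{Removed value.} In rounds where $g$ is not active, $d_k\le\one_{J_k}$. Lemma~\ref{lem:fair} with $i=1$ therefore gives $\sum_k\ip{d_k}u\le\sum_ku_{J_k}+6R$. A probe or audit $j\ne J_k$ removes value at most $u_j$. No job is selected in two rounds, and only the last round can be unfinished at time $b$. Hence
\begin{equation}\label{eq:value}
\sum_{j\in S_g}u_j\le\sum_{j\in\Rev(b)}u_j+3+6R+2R+\ip xu .
\end{equation}

\emph{Remaining workload.} Since $u_j\le1\le p_j$, we have $\ip xu\le\ip xp$. Let $s$ be the starting period of the last of these rounds in which $g$ is not active. If there is none, let $s=(b-n)^+$. At the end of period $s$ the ledger has mass less than $P$, hence workload less than $P^2$. The plan is active in every round that starts in $(s,b]$. By Lemma~\ref{lem:fair} with $i=2,3$, all partial sums of $\ip{e_{g,k}}p$ over active rounds lie in $[-6PR,6PR]$. Therefore
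\[
\ip xp\le P^2+p(S_g\cap(s,b])-\sum_{k:\,s<t_k\le b}\ip{d_k}p\le P^2+p(S_g\cap(s,b])-\sum_{k:\,s<t_k\le b}p_{J_k}+12PR .
\]
A review completed in $(s,b]$ is one of these $J_k$, or a probe or audit of these rounds, or one of at most three jobs from the round in progress at time $s$. By parts (b) and (c) of Lemma~\ref{lem:timing},
\[
\sum_{k:\,s<t_k\le b}p_{J_k}\ge\Work(s,b]-6PR-3P\ge N(s,b]-8PR .
\]
Thus $\ip xp\le O_b(S_g)+21PR$. Substituting this into \eqref{eq:value} bounds the scheduling regret by $9R+21PR\le30PR$.
\end{proof}

\section{Application to Drifting Costs and Priority Scores}\label{sec:app}
In this section $\alpha=1$ and $D$ is treated as a constant.

\subsection{Drifting cost distributions}
Consider the $K$-type model of \cite{LW} with costs in $[-1,1]$, but let the distributions change. The observed types $\kappa(t)$ and the capacities are arbitrary fixed sequences, and a job's workload depends only on its type. Costs are independent, and a type-$\kappa$ job in period $t$ has expected loss $\lambda_{\kappa,t}(y)$ under label $y$. As in \cite{BGZ}, the learner knows a budget $V\le T$ with
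\[
\sum_{t<T}\max_{\kappa,y}|\lambda_{\kappa,t+1}(y)-\lambda_{\kappa,t}(y)|\le V .
\]
Let $\cL^\star$ be the least expected loss of any policy that knows all distributions, types, workloads and capacities in advance. Such a policy sees a realized cost only by reviewing the job. It is not restricted to lanes.

\begin{corollary}\label{cor:drift}
With a suitable class of rules, \alg\ has $\E[\cL(T)]-\cL^\star\lesssim K^{1/3}T^{2/3}+(KV)^{1/4}T^{3/4}$.
\end{corollary}
\begin{proof}
Cut the horizon into $m$ segments of length at most $\lceil T/m\rceil$. Use one lane for each pair of a type and a segment, so $M=Km$. Let $\Pi$ contain all $2^M$ ways to give each lane a label. For a job $j$ whose segment starts at $s$, put $c_j=\min_y\lambda_{\kappa(j),s}(y)$, and let $\pi$ use the minimizing labels. Freezing the distributions at the start of each segment changes any sum of expected losses by at most $\zeta=V\lceil T/m\rceil$.

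Take an informed policy with reviewed set $S$. Its run does not depend on $C_j$ until job $j$ has been reviewed. So $C_j$ is independent of the pair consisting of its label and the event $j\in S$. The expected loss of the policy is thus at least $\E\sum_{j\notin S}c_j-\zeta$.

Let $S'$ take from each lane as many jobs as $S$ does, but the earliest ones. Then $S'$ is admissible, $\sum_{j\notin S'}c_j=\sum_{j\notin S}c_j$, and $O_T(S')\le O_T(S)$. Lemma~\ref{lem:service} gives $\E[O_T(S)]\lesssim\sqrt T$. There are at most $(T+1)^M$ admissible sets. By Hoeffding's inequality and a union bound over them,
\[
\E\sum_{j\notin S'}\ell_j(y_j^\pi)\le\E\sum_{j\notin S'}c_j+\zeta+\tilde O(\sqrt{MT}).
\]
Hence $\E[\OPT(T)]\le\cL^\star+2\zeta+\tilde O(\sqrt{MT})$. Theorem~\ref{thm:main} with $\delta=1/T$ gives
\[
\E[\cL(T)]-\cL^\star\lesssim(Km)^{1/3}T^{2/3}+VT/m ,
\]
a bound that is trivial when $Km>T$. Take $m=\max\{1,\lceil(V^3T/K)^{1/4}\rceil\}$.
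\end{proof}

Appendix~\ref{app:lower} shows that the rate $V^{1/4}T^{3/4}$ is unavoidable with two types.

\subsection{Ranking by real-valued scores}
Deployed systems often rank jobs by a real-valued score \cite{Ava}, which amounts to having as many lanes as jobs. Let $P=1$. Then period $t$ is a review \emph{slot} with probability $N(t)$, whichever job is scheduled. We assume that all systems share the same slots and that the learner sees a slot once it has occurred. A \emph{score rule} announces a label and a real score for each arriving job. In each slot it reviews its highest-scoring unreviewed job, with ties going to the earliest. Let $\cL^\pi(T)$ be its loss.

\begin{theorem}\label{thm:scores}
Let $\Pi$ be a finite class of score rules.
\begin{enumerate}
\item[(a)] If each label may be postponed by $\tau\in[T]$ periods, there is an algorithm for which, with probability at least $1-2\delta$,
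\[
\cL(T)-\min_{\pi\in\Pi}\cL^\pi(T)\lesssim T^{2/3}(\ln|\Pi|)^{1/3}+T\tau^{-1/3}+\tau .
\]
For $\tau=\lceil T^{3/4}\rceil$ the last two terms are $O(T^{3/4})$. If all rules use the same labels, the bound holds without postponing any label.
\item[(b)] Let $T$ be a multiple of $5$ and suppose that labels must be issued on arrival. For every algorithm there is an oblivious random instance with two score rules and $D=100$ on which $\E[\cL(T)-\min_\pi\cL^\pi(T)]\ge3T/100-\sqrt T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:scores}. Part (b) shows that Theorem~\ref{thm:main} must depend on $M$ in some way.

\section{Conclusion}
A congested AI-human pipeline can be learned without a statistical model, at the same worst-case rate in $T$ as with one. The queue, which appears to be the obstacle, is what makes this possible. Because jobs can wait, a single greedy choice is correct for every possible future. The minimax theorem turns that fact into a learning algorithm. Several questions remain.
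\begin{itemize}
\item When the classifier is fixed, our lower bound does not apply. Is regret $\tilde O(\sqrt{T\ln|\Pi|})$ achievable in that case?
\item What is the optimal dependence on $M$ when $M\gg\ln|\Pi|$, and is $T^{3/4}$ optimal in Theorem~\ref{thm:scores}(a)?
\item Can the same guarantee be obtained in time polynomial in $M$, with access to $\Pi$ only through a learning oracle?
\item We assume one pool of accurate reviewers, and we charge a waiting job only if it is misclassified. What is achievable with specialized reviewers, or with holding costs on every admitted job?
\end{itemize}

\appendix
\section{Proof of the Lower Bound (Theorem~\ref{thm:lower})}\label{app:lower}
We concatenate $m$ independent copies of a two-type instance like that of \cite{LW}. One type is worth reviewing, and the other is reviewed only to learn its label.

Let $T=2mh$ and $N(t)=1/D$. Cut the horizon into $m$ segments of length $2h$, and draw $\sigma\in\{-1,1\}^m$ uniformly. Given $\sigma$, costs are independent. Odd jobs have uniform costs in $\{-1,1\}$. An even job in segment $i$ has cost $\sigma_i/4$ with probability $(1+\Delta)/2$ and $-\sigma_i/4$ otherwise, where $\Delta\in(0,\frac12]$ is chosen below. There is one rule for each sign vector. It gives the even jobs of segment $i$ the $i$-th sign as their label and does not admit them. It accepts the odd jobs and sends them to its lane.

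Let $S$ consist of the first $\lfloor T/D\rfloor$ odd jobs. It has no overflow, since $|S\cap(s,T]|\le(T/D-s/2)^+\le(T-s)/D$. Using the rule for $\sigma$,
\[
\E[\OPT(T)]\le\frac12\Big(\frac T2-\Big\lfloor\frac TD\Big\rfloor\Big)+\frac T2\cdot\frac{1-\Delta}8 .
\]
Let $r_{\rm odd}$ and $r_{\rm even}$ be the expected numbers of odd and even jobs that the learner reviews, so $r_{\rm odd}+r_{\rm even}\le T/D$. Let $\beta_i$ be the expected number of even jobs in segment $i$ that it labels $-\sigma_i$. An unreviewed odd job has expected loss $1/2$, and reviewing an even job saves at most $1/4$. So
\[
\E[\cL(T)]\ge\frac12\Big(\frac T2-r_{\rm odd}\Big)+\frac T2\cdot\frac{1-\Delta}8+\frac\Delta4\sum_i\beta_i-\frac{r_{\rm even}}4 .
\]
Let $q_i$ be the expected number of even jobs of segment $i$ that are reviewed before that segment ends. Then $q_i\le2h/D$ and $\sum_iq_i\le r_{\rm even}$. Subtracting the two displays gives
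\[
\E[\Reg(T)]\ge\sum_i\frac{q_i+\Delta\beta_i}4-\frac12 .
\]

Compare the laws of the learner's history up to the end of segment $i$ under two sign vectors that differ only at $i$. Each reviewed even job of that segment adds $\Delta\ln\frac{1+\Delta}{1-\Delta}\le3\Delta^2$ to their Kullback--Leibler divergence, and nothing else contributes. By Pinsker's and Jensen's inequalities, their total variation distance, averaged over $\sigma$, is at most $\Delta\sqrt{3q_i/2}$. Hence $\beta_i\ge\frac h2(1-\Delta\sqrt{3q_i/2})$. In particular, $\beta_i\ge h/4$ whenever $q_i\le1/(6\Delta^2)$.

First take $\Delta=h^{-1/3}/2$. Each segment contributes at least $\min\{\Delta h/16,\,1/(24\Delta^2)\}=h^{2/3}/32$, for a total of at least $m^{1/3}T^{2/3}/80$. Next take $\Delta=\min\{\frac12,\sqrt{D/(12h)}\}$. Then $q_i\le1/(6\Delta^2)$ always holds, and the total is at least $\Delta T/32\ge\min\{T,\sqrt{DTm}\}/80$. The better of the two choices proves the theorem. \qed

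\paragraph{Drift.} With the first choice of $\Delta$, the instance has two types and drift at most $V=m\Delta/4=\Theta(m^{4/3}T^{-1/3})$. An informed policy that works through $S$ leaves at most $\sqrt T$ of its jobs unreviewed in expectation, by Lindley's formula and Doob's maximal inequality. So for some $\sigma$ the regret against $\cL^\star$ is $\Omega(m^{1/3}T^{2/3})=\Omega(V^{1/4}T^{3/4})$.

\section{Proof of the Results on Score Rules (Theorem~\ref{thm:scores})}\label{app:scores}

\subsection{Learning with postponed labels (part (a))}
Cut the jobs into blocks of $\tau$ consecutive arrivals. At the end of a block, order its jobs for each rule $\pi$ as follows: first the jobs that $\pi$ has already reviewed, then the rest by decreasing priority. The learner can compute this order because it sees the scores and the slots. Scores never change, so at all later times $\pi$ has reviewed an initial segment of this order.

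Run \alg\ on a delayed stream, which presents a dummy job of cost zero in each of the first $\tau$ periods and job $j$ in period $j+\tau$. Create a plan with deadline $T$ for each rule $\pi$ and each choice of one initial segment per block. The plan defers the chosen jobs and votes for $\pi$'s label on the other real jobs. On dummy jobs it votes arbitrarily. Its decision on job $j$ is known when $j$ is presented, because the block of $j$ has ended by then. There are at most $|\Pi|(\tau+1)^{\lceil T/\tau\rceil}$ plans, so $\Gamma\lesssim\ln|\Pi|+T/\tau$.

For each $\pi$, one plan defers exactly the presented jobs that $\pi$ reviews by time $T$. Its votes lose at most $\cL^\pi(T)$. The deferred jobs presented after time $s$ were reviewed by $\pi$ in distinct slots after time $s-\tau$. Their number is thus at most $\tau$ plus the number of slots in $(s,T]$. By Lemma~\ref{lem:service}, with probability $1-\delta$, all these plans have overflow at most $\tau+\sqrt{T\ln(T/\delta)}$. The last $\tau$ jobs are never presented and lose at most $\tau$. Theorem~\ref{thm:main} gives a regret of $2\tau+\tilde O(T^{2/3}\Gamma^{1/3})$; this is trivial if $\Gamma>T$.

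If all rules use the same labels, then all votes on a real job agree, and we use the common label when no plan votes. The label is then known on arrival. \qed

\subsection{Linear regret with immediate labels (part (b))}
Let $T=5h$. The first $4h$ costs are independent, equal to $1$ with probability $1/4$ and to $-1/6$ otherwise. The last $h$ costs are zero. Capacity is $1/100$ in the first $4h$ periods. Afterwards it stays at $1/100$ in the \emph{slow} scenario and rises to $1$ in the \emph{fast} scenario.

One rule rejects every job and the other accepts every job. Both give job $j\le4h$ the score $-\sum_{i<j}2^{-i}\operatorname{sign}(C_i)$, and give the last $h$ jobs the score $-2$. This is the bisection sequence that makes thresholds hard to learn online \cite{Lit}. A job's score is independent of its own cost. However, among the first $4h$ jobs, a job of positive cost outranks all later ones, and a job of negative cost is outranked by all later ones. So the jobs of positive cost have the highest scores.

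In both scenarios the rejecting rule has expected loss at most $h/2$. In the fast scenario, the accepting rule loses at most the amount by which the number of positive jobs exceeds $h$. The expectation of this excess is at most $\sqrt h$.

Let the learner accept $4hf$ of the first $4h$ jobs in expectation. The value of $f$ is the same in both scenarios. In expectation the learner wrongly accepts $hf$ jobs and wrongly rejects $3h(1-f)$ jobs. In the slow scenario it completes at most $h/20$ reviews in expectation, so its expected regret is at least
\[
hf+\frac{h(1-f)}2-\frac h{20}-\frac h2=\frac{hf}2-\frac h{20}.
\]
In the fast scenario it completes at most $h+h/25$ reviews in expectation, and each remaining error costs at least $1/6$. Its expected regret is then at least $h(1-f)/3-h/150-\sqrt h$. Since $\max\{f/2,(1-f)/3\}\ge1/5$, one scenario has expected regret at least $3h/20-\sqrt h\ge3T/100-\sqrt T$. \qed

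\end{document}
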